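# A Short Solution of the Random Tree Model of Meaningful Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random tree model describes memory for a narrative as a hierarchy made by repeatedly cutting the text at random, and recall as a readout of this hierarchy at a fixed depth. In its stars-and-bars version, where splitting never stops early, the mean recall length and the distribution of node sizes are known in closed form. We give a short proof of both formulas for every narrative size, depth and branching ratio $K\ge2$. It uses only the binomial theorem and the fact that all orderings of independent uniform points are equally likely. No transition probability between node sizes is computed. For fixed branching ratio and fixed depth below the root, the same construction proves that the rescaled size distribution converges to the predicted scale-invariant density at every point of $(0,1)$.

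---

People retell a story by its meaning rather than its wording [1], and their recall has long been described through hierarchies of more and less detailed summaries [2]. Zhong, Can, Georgiou, Shnayderman, Katkov and Tsodyks made this picture quantitative by treating the hierarchy as a random tree that can be read only to a limited depth [3]. Their main mathematical result gives the mean length of recall and the distribution of the number of clauses summarized by one recalled clause. They derived it by diagonalizing the transition matrix of node sizes, and obtained a limit for long narratives from Stirling's approximation. The ensemble has since been used to study the entropy of language [4, 5]. The shortest derivation of the recall length known to us is due to Li and Zhong [6], who replace the diagonalization by a count of the subsets that survive a split, followed by inclusion–exclusion.

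Here we show that the solution can be read directly from a suitable construction of the tree. The formulas are those of Ref. [3], and our contribution is a simpler proof. Complete arguments are given in the Supplementary Information (SI).

The model has a branching ratio $K\ge2$ and a recall depth $D\ge1$. The root, at level 1, has size $N\ge0$, the number of encoded clauses. Each node of size $n$ above level $D$ divides its clauses among $K$ ordered children, which may be empty. There are

$$
Z_K(n)=\binom{n+K-1}{K-1} \tag{1}
$$

such divisions, or weak compositions, one for each pattern of $n$ stars and $K-1$ bars. Every node chooses one of them uniformly and independently. Each nonempty node at level $D$ contributes one clause to the recall, and its size is the compression ratio of that clause. This is the stars-and-bars ensemble solved in Ref. [3]. The simulations there use an additional stopping rule, under which the formulas below are only approximate (SI Sec. C).

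Let $P(n)$ be the probability that a given node at level $D$ has size $n$, and let $C$ be the mean number of nonempty nodes at that level. For all $N$, $K$, $D$ as above and $0\le n\le N$,

$$
P(n)=\sum_{m=n}^{N}\binom Nm\binom mn\frac{(-1)^{m-n}}{Z_K(m)^{D-1}}, \tag{2}
$$

$$
C=K^{D-1}\sum_{m=1}^{N}\binom Nm\frac{(-1)^{m+1}}{Z_K(m)^{D-1}}. \tag{3}
$$

For long narratives, fix $K\ge2$ and $D\ge2$ and let $N\to\infty$. Then $C\to K^{D-1}$, and

$$
N P(n)\to f_D(s)\qquad\text{whenever } n/N\to s\in(0,1). \tag{4}
$$

The scaling function is the iterated integral of Ref. [3] with the root fraction set to 1, which we write recursively as in Ref. [4]:

$$
f_2(s)=\rho(s|1),\qquad f_{l+1}(s)=\int_s^1\rho(s|t)f_l(t)\,dt,\qquad
\rho(s|t)=\frac{K-1}{t}\Big(1-\frac st\Big)^{K-2}. \tag{5}
$$

The distribution of compression ratios, $P(n)/[1-P(0)]$ for $n\ge1$, has the same limit.

The idea is to shuffle *all* $N$ stars with the bars at every node, including the stars that never arrive there (SI Sec. A). The route of a star then does not depend on the other stars, so any $m$ of them can be studied with the rest ignored. Exactly one of their $Z_K(m)$ patterns sends them all to a prescribed child. They therefore all reach a prescribed node at level $D$ with probability $Z_K(m)^{-(D-1)}$. Once the bars are fixed, the size of that node is binomial. Expanding the binomial law gives Eqs. (2)–(3), and its concentration gives Eq. (4) (SI Sec. B).

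The closest earlier argument is that of Li and Zhong, who already use the probability $K/Z_K(m)$ that $m$ items stay together in a split [6, Appendix B]. They work with the size distribution of the children. Passing from that distribution to subsets amounts to the convolution identity

$$
\sum_{j=m}^{n}\binom jm\frac{Z_{K-1}(n-j)}{Z_K(n)}=\binom nm\frac1{Z_K(m)},
$$

which shows that the parent size $n$ does not affect the probability. In our construction the parent size never enters, so neither this identity nor the child size distribution is needed.

The other ingredients also have precedents. Representing stars and bars by uniform points goes back to Bayes [7]. Sivan et al. write a single split of this model as a binomial mixture by means of a beta integral [5], and Ref. [4] identifies $f_D$ as the density of a product of beta variables. Balls descending a tree with random branch weights form the occupancy scheme studied by Bertoin [8]. For $K=2$, our construction resembles the forgetting model of Ref. [9], whose retention curve was matched to $P(0)$ in Ref. [3]. The last step toward Eq. (4) is the classical monotone density argument [10]. We use no result from these works without proof.

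**In summary**, one symmetry of a random ordering does two jobs. Applied to the stars that visit a node, it produces the tree ensemble. Applied to a fixed set of stars, it solves it. The exact formulas and the scale-invariant limit then follow from a single binomial law.

---

## Supplementary Information

### A. Random tree ensemble from labelled stars

Take $N$ labelled stars. At every node above level $D$, place all $N$ stars and $K-1$ bars at uniform positions in $[0,1]$. All positions, at all nodes, are independent. The bars at a node cut $[0,1]$ into $K$ gaps.

Every star starts at the root. On visiting a node, it moves to the $i$th child if its position at that node lies in the $i$th gap from the left. The size of a node is the number of stars that visit it. We need one fact:

> $(\ast)$ At any node, any fixed set of $m$ stars is divided among the gaps according to a uniformly random weak composition of $m$.

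**Proof:** Ignore the other stars. The $m$ stars and $K-1$ bars lie in a uniformly random order, and each pattern of stars and bars comes from the same number, $m!\,(K-1)!$, of orders. ∎

Now condition on all positions at the levels above $l$, where $l<D$. This fixes the set of visitors of each node at level $l$, and leaves the positions at level $l$ independent and uniform. By $(\ast)$, the nodes at level $l$ split their visitors uniformly and independently. The node sizes therefore have exactly the law of the stars-and-bars ensemble. In particular, the sizes along any branch form the Markov chain of Ref. [3].

### B. Exact solution of the model

Fix a node $v$ at level $D$, with size $n_v$. A star reaches $v$ exactly when it lies in one prescribed gap at each of the $D-1$ ancestors of $v$. Let $S$ be the product of the lengths of these gaps. We claim that

$$
P(n)=\binom Nn\,\mathbb E\big[S^n(1-S)^{N-n}\big],\qquad
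\mathbb E[S^m]=\frac1{Z_K(m)^{D-1}}\quad(0\le m\le N). \tag{S.1}
$$

**Proof:** Given the bars, the stars reach $v$ independently, each with probability $S$. Thus $n_v$ is conditionally binomial, which is the first equality.

For the same reason, $\mathbb E[S^m]$ is the probability that stars $1,\dots,m$ all reach $v$. At each ancestor, exactly one of the $Z_K(m)$ compositions puts them all in the prescribed gap. By $(\ast)$ and the independence of the $D-1$ ancestors, this probability is $Z_K(m)^{-(D-1)}$. ∎

Expanding $(1-S)^{N-n}$ in Eq. (S.1) gives

$$
P(n)=\binom Nn\sum_{m=n}^N\binom{N-n}{m-n}\frac{(-1)^{m-n}}{Z_K(m)^{D-1}}. \tag{S.2}
$$

This is Eq. (2), since $\binom Nn\binom{N-n}{m-n}=\binom Nm\binom mn$. The result is the same for all $K^{D-1}$ nodes at level $D$, so $C=K^{D-1}[1-P(0)]$. Setting $n=0$ in Eq. (S.2) gives Eq. (3), which completes the exact solution.

#### Scale-invariant limit for long narratives

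Fix $K\ge2$ and $D\ge2$. The law of $S$ does not depend on $N$, and $S>0$ almost surely. Hence $P(0)=\mathbb E[(1-S)^N]\to0$ by bounded convergence, and $C\to K^{D-1}$. It remains to prove Eq. (4).

**Proof:** Take $v$ to be the leftmost node at level $D$. The length $B$ of a leftmost gap exceeds $x$ exactly when all $K-1$ bars do, which has probability $(1-x)^{K-1}$. So for fixed $t\in(0,1]$, the variable $tB$ has density $\rho(\cdot|t)$ on $(0,t)$. Since $S$ is a product of $D-1$ independent copies of $B$, its density is $f_D$. Each $f_l$ is continuous on $(0,1)$, by dominated convergence in Eq. (5) with the bound $\rho(s|t)\le(K-1)/s$.

The binomial variance gives $\mathbb E[(n_v/N-S)^2]\le1/(4N)$. Therefore, for $0<a<b<1$,

$$
\sum_{aN<j\le bN}P(j)\;\longrightarrow\;\int_a^b f_D(x)\,dx. \tag{S.3}
$$

Next, $P(j)$ is nonincreasing in $j$. Indeed, whatever the size of the parent of $v$, moving one star from the first part to the second maps compositions with first part $j+1$ injectively to compositions with first part $j$.

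Let $n/N\to s\in(0,1)$. The sum in Eq. (S.3) has $(b-a)N+O(1)$ terms. For large $N$, each term is at least $P(n)$ if $b<s$, and at most $P(n)$ if $a>s$. Thus, for small $\delta>0$,

$$
\frac1\delta\int_{s+\delta}^{s+2\delta}f_D\;\le\;\liminf NP(n)\;\le\;\limsup NP(n)\;\le\;\frac1\delta\int_{s-2\delta}^{s-\delta}f_D .
$$

Both bounds tend to $f_D(s)$ as $\delta\to0$. ∎

### C. Effect of the stopping rule

This section is not needed for Eqs. (2)–(4). In the simulations of Ref. [3], a node becomes a leaf if its size is at most 1 or equals that of its parent. Recall then retrieves the nonempty leaves of the tree cut at level $D$. This tree is obtained from the stars-and-bars tree by deleting the descendants of every stopped node.

Suppose that all nodes at level $D$ of the stars-and-bars tree are nonempty. Then every node above that level has $K\ge2$ nonempty children. Its size is therefore at least 2, and none of its children inherits its full size. No node above level $D$ is stopped, and the two recalls coincide. By the union bound,

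$$
\Pr(\text{the two recalls differ})\le K^{D-1}P(0)=K^{D-1}-C. \tag{S.4}
$$

For fixed $K\ge2$ and $D\ge2$, this bound tends to zero as $N\to\infty$, and either recall has at most $K^{D-1}$ clauses. So the mean recall length also tends to $K^{D-1}$ under the stopping rule. Likewise, by Eq. (S.3), the fraction of the narrative summarized by a uniformly chosen recalled clause converges in distribution to the law with density $f_D$.
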